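\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\shap}{\mathsf{SHAP}}
\newcommand{\es}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\conp}{\mathrm{coNP}}
\newcommand{\rp}{\mathrm{RP}}
\newcommand{\bpp}{\mathrm{BPP}}

\title{Short Proofs on the Complexity of the SHAP-Score:\\
Tractability and Non-Approximability via One Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\shap$-score measures how much a feature contributes to a decision of a
classifier. Arenas, Barcel\'o, Bertossi and Monet proved that, under product
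distributions, it is computable in polynomial time for deterministic and
decomposable Boolean circuits. We give a short, self-contained proof of this
theorem. By Owen's classical formula the score is the integral of a univariate
polynomial, and the circuit itself computes that polynomial once
$\lor,\land,\lnot$ are read as $+$, $\times$ and subtraction from~$1$. The
argument needs no smoothing, no sums over coalitions of a given size and no
interpolation, and it also covers non-binary features.

The same integral shortens the two long hardness proofs of those authors. An
elementary reduction from vertex cover, in place of the PCP theorem, shows that
the score of a monotone 2-DNF formula cannot be approximated unless $\np=\rp$.
A small addition to it shows that comparing two scores is $\conp$-hard for
monotone 2-DNF formulas, which strengthens their result for monotone 3-DNF
formulas.
\end{abstract}

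\noindent\textbf{Keywords:} SHAP score, Shapley values, multilinear extension,
knowledge compilation, hardness of approximation

\section{Introduction}

\paragraph{Context.}
When a classifier accepts or rejects an input, one would like to know how much
each feature had to do with the outcome. The $\shap$-score \citep{LL17} answers
this question with the value of \citet{Sha53}. The feature values of the input
are revealed in random order, and each feature is credited with the average
change that revealing it causes in the probability of acceptance. This average
has exponentially many terms. The main theorem of \citet{ABBM23} states that it
can nevertheless be computed in polynomial time for a broad class of Boolean
circuits.

\paragraph{Problems studied.}
We consider three problems from that paper: computing a score exactly,
approximating it with small relative error, and deciding which of two features
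has the higher score. Our aim is to simplify the proofs while keeping the
theorems at full strength. No lemma of that paper is used.

\paragraph{Models studied.}
Features are always independent. The positive results concern deterministic and
decomposable circuits, which can efficiently represent decision trees, OBDDs,
FBDDs and d-DNNFs. The negative results concern monotone DNF formulas with at
most two variables per term, under the uniform distribution.

\paragraph{Our results.}
Everything is derived from one identity, Lemma~\ref{lem:integral}, whose proof
is a single conditioning argument.
\begin{enumerate}
\item \emph{Tractability.} We prove the main theorem of \citet{ABBM23} by
evaluating the unmodified circuit twice over $\mathbb{Q}[t]$ and integrating the
difference (Theorem~\ref{thm:main}).

\item \emph{Non-binary features.} The same proof works for arbitrary finite
domains (Theorem~\ref{thm:nonbinary}).

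\item \emph{Non-approximability.} We prove their inapproximability theorem for
monotone 2-DNF formulas from the $\np$-hardness of vertex cover
(Theorem~\ref{thm:approx}). The combinatorial part of the proof is one union
bound.

\item \emph{Hardness of comparison.} We show that comparing two scores is
$\conp$-hard under many-one reductions, already for monotone 2-DNF formulas
(Theorem~\ref{thm:compare}). This implies their theorem that the problem for
monotone 3-DNF formulas lies outside $\bpp$ unless $\np=\rp$.
\end{enumerate}

\paragraph{Related work.}
The tractability proof of \citet{ABBM23} groups the sets of features by size,
makes the circuit binary and smooth, and derives a recurrence for the resulting
sums at each type of gate. The shortest earlier proof that we know is due to
\citet{VLSS22}, in the streamlined form of \citet[Section~2.1]{BCM25}. It has
four steps: group the sets by size, prove a generating-function identity that
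links these sums to expectations under mixed distributions, recover the sums by
solving a Vandermonde system, and appeal to the standard algorithm for
expectations on circuits \citep{Dar01}. We keep only the last step, which we
prove in full, and replace the other three by Lemma~\ref{lem:integral}. The
mixed distributions in that lemma are theirs, up to a change of parameter. The
saving is that nothing has to be recovered from the mixed expectations, because
integrating them already gives the score. Their reduction has its own
advantage, namely that it treats the classifier as a black box.

Lemma~\ref{lem:integral} is the formula of \citet{Owe72} specialized to the
$\shap$ game, and the use of random arrival times to prove it is classical. We
claim neither as new. Owen's formula has recently been combined with quadrature
or interpolation to compute Shapley values for decision trees
\citep{LYL26,WMY26}, product games \citep{MRSMC26} and tensor networks
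\citep{HR26}. Also close are the polynomial arithmetic of \citet{YXBR22} on
decision trees and the gradient method of \citet{ADFKO25} on decomposition
trees. Our tractability proof is thus a direct combination of known
ingredients.

For the negative results, the only earlier proofs that we know are those of
\citet[Sections~6 and~7]{ABBM23}. The first starts from a gap version of the
clique problem, whose hardness rests on the PCP theorem, and estimates weighted
sums of clique counts. The second passes through an intermediate problem and
turns a comparison algorithm into an approximation algorithm. We avoid these
steps, but borrow two devices from them: adding a fresh variable as a disjunct,
and attaching two fresh variables to the quantities being compared. Like them,
we replace each node of a graph by many copies, a technique from approximate
counting \citep{JVV86,Sin93,Rot96}. Replacing a variable by a disjunction of
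copies also appears in the work of \citet{KOS23} on exact Shapley values, and
\citet{CBPAMR24} use vertex cover for a different problem, that of maximizing a
score over a set of distributions.

\paragraph{Paper structure.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} proves
the main theorem, and Section~\ref{sec:nonbinary} its non-binary version.
Approximation is the subject of Section~\ref{sec:approx} and comparison that of
Section~\ref{sec:compare}. Section~\ref{sec:final} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Entities, distributions and classifiers}

An \emph{entity} over a finite set $X$ of features is a map $\es:X\to\{0,1\}$.
A \emph{Boolean classifier} $M$ assigns to each entity the value $1$ (accept) or
$0$ (reject). A map $p:X\to[0,1]$ defines a \emph{product distribution}, under
which the features are independent and $y$ equals $1$ with probability $p(y)$.
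The \emph{uniform distribution} is the case $p\equiv 1/2$. We write $M_{x=b}$
for $M$ with the feature $x$ fixed to $b$.

\subsection{The SHAP-score}

Fix $M$, $p$ and $\es$. For $S\subseteq X$, let $\es_S$ be the random entity
that copies $\es$ on $S$ and draws the other features independently according
to $p$, and put
\[
\phi(S) := \Pr[M \text{ accepts } \es_S].
\]
This is the expectation of $M$ conditioned on agreement with $\es$ on
$S$.\footnote{If that event has probability zero, $\phi(S)$ serves as the
definition of the conditional expectation. The algorithm of \citet{ABBM23}
follows the same convention.}

\begin{definition}
\label{def:shap}
Order $X$ uniformly at random, and let $S$ be the set of features that precede
$x$. The \emph{$\shap$-score} of $x$ is
\[
\shap_p(M,\es,x) := \mathbb{E}\big[\phi(S\cup\{x\})-\phi(S)\big].
\]
\end{definition}

A given $S\subseteq X\setminus\{x\}$ arises with probability
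$|S|!\,(|X|-|S|-1)!/|X|!$, so this is the usual weighted sum over subsets.

\subsection{Deterministic and decomposable circuits}

A \emph{Boolean circuit} $C$ over $X$ is a directed acyclic graph with one
output gate. Its sources are labeled by features or by the constants $0$ and
$1$. Its other gates are $\lnot$-gates, which may occur anywhere, and $\land$-
and $\lor$-gates of arbitrary fan-in. Its size $|C|$ counts gates and wires. The
circuit is \emph{deterministic} if no entity makes two inputs of the same
$\lor$-gate true. It is \emph{decomposable} if no feature occurs in the
subcircuits of two inputs of the same $\land$-gate. We identify each gate with
the classifier over $X$ that it computes.

\subsection{Complexity classes and encoding}

Probabilities in the input are fractions of integers written in binary. The
positive results use no outside theorem. The negative results use the following
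two.
\begin{itemize}
\item \textsc{Vertex Cover} is $\np$-complete \citep{Kar72}. Given a graph $G$
with $n$ nodes and an integer $k$, it asks whether some set of at most $k$ nodes
meets every edge. We may assume that $0\le k<n$ and that $G$ has no isolated
node.
\item If $\np\subseteq\bpp$, then $\np=\rp$ \citep{Ko82}.
\end{itemize}

\section{Computing the SHAP-Score in Polynomial Time}
\label{sec:main}

This section is devoted to the main theorem.

\begin{theorem}[\citealp{ABBM23}]
\label{thm:main}
There is a polynomial-time algorithm that computes $\shap_p(C,\es,x)$ from a
deterministic and decomposable circuit $C$ over $X$, rational probabilities
$p:X\to[0,1]$, an entity $\es$ and a feature $x\in X$.
\end{theorem}

The proof has two parts. We write the score as an integral in
Section~\ref{sec:integral}, and compute the integrand in
Section~\ref{sec:integrand}.

\subsection{The score as an integral}
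\label{sec:integral}

Fix $p$, $\es$ and $x$. For $b\in\{0,1\}$ and $t\in[0,1]$, let $P_b(M)$ be the
probability that $M$ accepts under the product distribution given by
\[
q(x) := b, \qquad q(y) := t\,\es(y)+(1-t)\,p(y) \quad\text{for } y\neq x.
\]
We regard $P_b(M)$ as a function of $t$.

\begin{lemma}
\label{lem:integral}
For every Boolean classifier $M$,
\[
\shap_p(M,\es,x) = \big(\es(x)-p(x)\big)\int_0^1 \big(P_1(M)-P_0(M)\big)\,dt.
\]
\end{lemma}

\begin{proof}
Generate the random order of Definition~\ref{def:shap} by giving the features
independent arrival times, uniform in $[0,1]$, and condition on $x$ arriving at
time $t$. Independently of the others, each $y\neq x$ is then copied from $\es$
with probability $t$, and drawn according to $p$ otherwise. So in each of
$\es_{S\cup\{x\}}$ and $\es_S$ the features are independent, and $y\neq x$
equals $1$ with probability $q(y)$. The feature $x$ equals $1$ with probability
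$c=\es(x)$ in the first entity and $c=p(x)$ in the second. In both cases $M$
accepts with probability $c\,P_1(M)+(1-c)\,P_0(M)$. Subtract, and average over
$t$.
\end{proof}

\subsection{Computing the integrand}
\label{sec:integrand}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $b=0$ and $b=1$, we compute $P_b(g)$ for every gate $g$, from the sources
up, as a polynomial in $t$ stored by its coefficients. A constant gate receives
its label, and a gate labeled $y$ receives $q(y)$. At the other gates,
\begin{equation}
\label{eq:rules}
P_b(\lnot g)=1-P_b(g),\qquad
P_b\Big(\bigvee_i g_i\Big)=\sum_i P_b(g_i),\qquad
P_b\Big(\bigwedge_i g_i\Big)=\prod_i P_b(g_i),
\end{equation}
since the inputs of an $\lor$-gate are disjoint events by determinism, and those
of an $\land$-gate are independent events by decomposability. Writing
$P_1(C)-P_0(C)=\sum_j c_jt^j$, we return
\[
\big(\es(x)-p(x)\big)\sum_j \frac{c_j}{j+1},
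\]
which is the score by Lemma~\ref{lem:integral}.

This takes $O(|C|)$ operations on polynomials, so it remains to bound their
size. Let $n=|X|$, and let $D$ be the product of the denominators of the $p(y)$.
Every polynomial computed in \eqref{eq:rules}, partial sums and products
included, equals $P_b(M)$ for some classifier $M$ over $X$. It is therefore a
sum, over at most $2^n$ accepted entities, of products of $n$ factors $q(y)$ or
$1-q(y)$. Each factor has degree at most $1$, and its coefficients are multiples
of $1/D$ in $[-1,1]$. Hence $D^nP_b(M)$ has degree at most $n$ and integer
coefficients of absolute value at most $(4D)^n$, and all numbers have
polynomially many bits.
\end{proof}

With schoolbook multiplication the algorithm performs $O(|C|\,n^2)$ arithmetic
operations, which matches the optimized algorithm of
\citet[Section~3.2]{ABBM23}.

\begin{example}
Up to the names of the features, the running example of \citet{ABBM23} is
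$C=w\land(y\lor(\lnot y\land x\land z))$ under the uniform distribution, with
$\es(y)=0$ and $\es(w)=\es(x)=\es(z)=1$. Put $s=(1+t)/2$. Then $q(w)=q(z)=s$ and
$q(y)=1-s$, so $P_b(C)=s\,(1-s+bs^2)$. The score of $x$ is
$\frac12\int_0^1 s^3\,dt=\frac{15}{64}$, the value found there.
\end{example}

\section{Extension to Non-Binary Features}
\label{sec:nonbinary}

In this section only, each feature $y$ ranges over a finite set
$\mathsf{dom}(y)$ and, independently of the others, takes the value $w$ with
probability $p_y(w)$. The non-constant sources of a circuit are tests $y=w$. The
definitions of the score, of determinism and of decomposability are unchanged.

\begin{theorem}[\citealp{ABBM23}]
\label{thm:nonbinary}
Theorem~\ref{thm:main} also holds for features with finite domains, where the
domains and the rational numbers $p_y(w)$ are part of the input.
\end{theorem}

\begin{proof}
For $b\in\mathsf{dom}(x)$, let $P_b(M)$ be the probability of acceptance when
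$x=b$ and each $y\neq x$ independently takes the value $w$ with probability
$t\,[\es(y)=w]+(1-t)\,p_y(w)$, where brackets denote an indicator. The
conditioning in the proof of Lemma~\ref{lem:integral} gives
\[
\shap_p(C,\es,x)=\int_0^1\Big(P_{\es(x)}(C)
 -\sum_{b\in\mathsf{dom}(x)}p_x(b)\,P_b(C)\Big)\,dt.
\]
To compute $P_b(C)$, give each test the probability that it holds and apply
\eqref{eq:rules}. In the size bound, the number $2^n$ of entities becomes
$\prod_y|\mathsf{dom}(y)|$, which still has polynomially many bits.
\end{proof}

\section{Non-Approximability without the PCP Theorem}
\label{sec:approx}

From now on the distribution is uniform, and we omit the subscript $p$. A
formula is in \emph{2-POS-DNF} if it is a disjunction of terms, each a
conjunction of at most two positive literals. The classes 2-NEG-DNF, 2-POS-CNF
and 2-NEG-CNF are defined analogously. An \emph{$\varepsilon$-PRA} for a class
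is a randomized polynomial-time algorithm that, given $M$ in the class, $\es$
and $x$, returns with probability at least $3/4$ a number within
$\varepsilon\,|\shap(M,\es,x)|$ of $\shap(M,\es,x)$. An FPRAS would give an
$\varepsilon$-PRA for every $\varepsilon$.

\begin{theorem}[\citealp{ABBM23}]
\label{thm:approx}
If 2-POS-DNF has an $\varepsilon$-PRA for some $\varepsilon\in(0,1)$, then
$\np=\rp$.
\end{theorem}

\begin{corollary}
\label{cor:approx}
The same holds for 2-NEG-DNF, 2-POS-CNF and 2-NEG-CNF.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:approx}}

\paragraph{The score at the all-ones entity.}
Let $\one$ be the entity whose features all equal $1$. Let $R_u(M)$ be the
probability that $M$ \emph{rejects} when each feature is independently $0$ with
probability $u$. For $\es=\one$ and $y\neq x$ we have $1-q(y)=(1-t)/2$, so the
substitution $u=(1-t)/2$ turns Lemma~\ref{lem:integral} into
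\begin{equation}
\label{eq:ones}
\shap(M,\one,x)=\int_0^{1/2}\big(R_u(M_{x=0})-R_u(M_{x=1})\big)\,du.
\end{equation}

\paragraph{A 2-POS-DNF formula for vertex covers.}
Let $G=(V,E)$ and $k$ be an instance of \textsc{Vertex Cover}, let $n=|V|$, and
let $r\ge1$ be an integer. Take features $a_1,\dots,a_r$ for each node $a$, and
define
\[
\theta := \bigvee_{\{a,b\}\in E}\ \bigvee_{1\le i,j\le r}(a_i\land b_j).
\]

\begin{lemma}
\label{lem:cover}
Let $0<u\le1/2$.
\begin{enumerate}
\item[(a)] If $G$ has a vertex cover of size at most $k$, then
$R_u(\theta)\ge u^{rk}$.
\item[(b)] Otherwise, $R_u(\theta)\le 2^{n-r}\,u^{rk}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a node $a$ \emph{off} if $a_1=\dots=a_r=0$. Nodes are off independently,
each with probability $u^r$, and $\theta$ rejects exactly when the off nodes
form a vertex cover. In case (a), a fixed cover of size at most $k$ is entirely
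off with probability at least $u^{rk}$. In case (b), each of the at most $2^n$
covers is entirely off with probability at most $u^{r(k+1)}\le2^{-r}u^{rk}$.
\end{proof}

\paragraph{The reduction.}
Let $x$ be a fresh feature. The formula $\theta\lor x$ is in 2-POS-DNF, and by
\eqref{eq:ones} the score $\sigma:=\shap(\theta\lor x,\one,x)$ equals
$\int_0^{1/2}R_u(\theta)\,du$. Put
\[
J:=\int_0^{1/2}u^{rk}\,du=\frac{1}{(rk+1)\,2^{rk+1}}.
\]
Integrating the bounds of Lemma~\ref{lem:cover} gives
\begin{equation}
\label{eq:gap}
\sigma\ge J\ \text{ on yes-instances},\qquad
0\le\sigma\le2^{n-r}J\ \text{ on no-instances}.
\end{equation}
Suppose that an $\varepsilon$-PRA exists. By increasing $\varepsilon$ within
$(0,1)$, we may assume that it is rational. Fix a positive integer $c$ with
$(1+\varepsilon)2^{-c}<1-\varepsilon$ and take $r=n+c$, so that $\theta$ and $J$
are computable in polynomial time. Run the algorithm on $(\theta\lor x,\one,x)$,
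and answer yes exactly when its output is at least $(1-\varepsilon)J$. By
\eqref{eq:gap}, the answer is correct with probability at least $3/4$. Thus
\textsc{Vertex Cover} is in $\bpp$, and $\np=\rp$. \qed

\begin{remark}
For any fixed $\delta\in(0,1)$, the same reduction excludes approximation within
a factor $2^{m^{1-\delta}}$, where $m$ is the number of features. Take $r=n^d$
for an integer $d\ge1/\delta$. Then $m=n^{d+1}+1$ satisfies $2m^{1-\delta}<r-n$
for large $n$, so comparing the estimate with $2^{(n-r)/2}J$ still separates the
two cases of \eqref{eq:gap}.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:approx}}
\label{sec:symmetries}

Negating a classifier replaces $\phi$ by $1-\phi$, and so changes the sign of
every score. Flipping every literal of a formula together with every value of
$\es$ leaves $\phi$ unchanged, because the distribution is uniform. These two
operations and their composition carry 2-POS-DNF to the other three classes, and
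they preserve relative error. \qed

\section{On Comparing Two SHAP-Scores}
\label{sec:compare}

The \emph{comparison problem} for a class asks, given $M$ in the class, an
entity $\es$ and two features $x$ and $y$, whether
$\shap(M,\es,y)>\shap(M,\es,x)$. \citet{ABBM23} proved that, for positive DNF
formulas with at most three literals per term, it is not in $\bpp$ unless
$\np=\rp$. Lemma~\ref{lem:cover} gives a stronger statement.

\begin{theorem}
\label{thm:compare}
The comparison problem for 2-POS-DNF is $\conp$-hard under polynomial-time
many-one reductions. In particular, if it is in $\bpp$, then $\np=\rp$. The same
holds for 2-NEG-DNF, 2-POS-CNF and 2-NEG-CNF.
\end{theorem}

\begin{proof}
Given $G$ and $k$, build $\theta$ with $r=n+1$. With fresh features $x$, $y$ and
$z_1,\dots,z_{r(n-k)}$, form the 2-POS-DNF formula
\[
\psi := \theta\ \lor\ \bigvee_{a\in V}\bigvee_{i=1}^{r}(x\land a_i)\ \lor\
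\bigvee_{j=1}^{r(n-k)}(y\land z_j).
\]
Write $R^{bc}:=R_u(\psi_{x=b,\,y=c})$. The integrands of \eqref{eq:ones} for $x$
and for $y$ are, respectively,
\[
u\,(R^{00}-R^{10})+(1-u)(R^{01}-R^{11})
\quad\text{and}\quad
u\,(R^{00}-R^{01})+(1-u)(R^{10}-R^{11}),
\]
so their difference is $R^{01}-R^{10}$. When $x=0$ and $y=1$, the formula $\psi$
rejects exactly if $\theta$ rejects and all the $z_j$ are $0$. Hence
$R^{01}=u^{r(n-k)}R_u(\theta)$. When $x=1$ and $y=0$, it rejects exactly if all
the $a_i$ are $0$. Hence $R^{10}=u^{rn}$. Therefore
\[
\shap(\psi,\one,x)-\shap(\psi,\one,y)
=\int_0^{1/2}u^{r(n-k)}\big(R_u(\theta)-u^{rk}\big)\,du.
\]
By Lemma~\ref{lem:cover}, the integrand is nonnegative on $(0,1/2]$ if $G$ has a
vertex cover of size at most $k$, and negative throughout that interval
otherwise. So $y$ has a higher score than $x$ exactly on the no-instances of
\textsc{Vertex Cover}, which proves $\conp$-hardness.

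Since $\bpp$ is closed under complement, membership in $\bpp$ would give
$\np\subseteq\bpp$, and hence $\np=\rp$. The other three classes follow by the
operations of Section~\ref{sec:symmetries}, with $x$ and $y$ exchanged whenever
the formula is negated.
\end{proof}

\section{Final Remarks}
\label{sec:final}

The positive and the negative results concern the same object: the probability
of acceptance along the segment of product distributions that leads from $p$ to
$\es$. A deterministic and decomposable circuit computes this polynomial gate by
gate, so its scores are easy. For the formula $\theta$, the probability of
rejection vanishes at the end of the segment to order $r$ times the size of a
minimum vertex cover. Even a crude estimate of its integral reveals that order,
so the scores of monotone 2-DNF formulas are hard to approximate and to compare.

\end{document}
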